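# How Many Comparisons Does the Hitchcock Transportation Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized algorithm of Tokuyama and Nakano solves the transportation problem with $n$ sources of comparable supply and $k$ sinks in $O(kn)$ time when $n\gg k$. It makes about $2kn$ comparisons. We study how far this number can be reduced when a comparison may test any affine function of the costs. Every deterministic algorithm needs $\frac54(k-1)(n-1)-\frac{k-1}2$ tests, already for unit supplies, equal demands and $n\equiv1\pmod k$. A Las Vegas algorithm needs only $(k+k^{1/2+o(1)})n+o(n)$ expected tests, where $k$ and the supply ratio are fixed as $n\to\infty$. For large $k$, the count can therefore be halved, this is optimal to first order, and it requires randomization. We also show that the pruning step, taken by itself, has Las Vegas complexity between $k+\Omega(\sqrt k)$ and $k+k^{1/2+o(1)}$ per source.

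## 1 Introduction

Suppose that the harvest of $n$ farms is to be sent to $k$ mills. Farm $j$ supplies $\omega_j$ units, mill $i$ demands $\lambda_i$ units, and shipping one unit between them costs $\alpha_{ij}$. The cheapest plan solves the Hitchcock transportation problem:

$$\text{minimize }\sum_{i,j}\alpha_{ij}y_{ij}\quad\text{subject to}\quad\sum_jy_{ij}=\lambda_i,\quad\sum_iy_{ij}=\omega_j,\quad y_{ij}\ge0.$$

We assume that total supply equals total demand. Combinatorial algorithms learn about the costs by comparing sums of them. We ask how many such comparisons are necessary.

Tokuyama and Nakano [12] call an instance *$c$-grain* if $1\le\omega_j\le c$ for all $j$. They solve such instances in randomized $O(kn)$ time when $n$ is large compared with $k$ and $c$. Their algorithm estimates the optimal dual solution from a sample and prunes the sources whose destination is already clear. It spends $k-1$ comparisons to propose a sink for a source, and usually $k-1$ more to confirm it. For equal demands this is about $(2-1/k)(k-1)n$ comparisons.

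Later versions [13] allow $c$ to be polynomial in $n$. Brenner [3] gives a deterministic $O(nk^2(\log n+k\log k))$ algorithm for arbitrary supplies. The decision trees of Kane, Lovett and Moran [9] also apply, with logarithmic overhead. We know of no earlier upper bound of the form $(1+o(1))kn$ for large $k$, and no earlier lower bound exceeding $kn$ by a constant factor for large $k$.

The case of two sinks and unit supplies is selection, which is well studied for pairwise comparisons. The median can be found with $3n/2+o(n)$ expected comparisons [7, 11], and this is optimal [4]. Deterministic algorithms need more than $2n$ for large $n$ [1, 5]. These results do not tell us whether the price of determinism, for many sinks, is paid once per source or once per cost entry.

We prove three results, in a model that charges only for sign tests of affine functions of the costs.

- Deterministic algorithms need $\frac54(k-1)(n-1)-\frac{k-1}2$ tests for unit supplies, equal demands and $n=mk+1$ (Theorem 2). This covers nearly square instances as well as $n\gg k$.
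- For fixed $k$ and $c$, a Las Vegas algorithm solves every $c$-grain instance with $(k+k^{1/2+o(1)})n+o(n)$ expected tests (Theorem 11). Since $(k-1)(n-1)$ tests can be necessary, the leading constant is optimal as $k$ grows.
- The pruning step, formulated as a problem about one source, needs $k+\Omega(\sqrt k)$ expected tests, and $k+k^{1/2+o(1)}$ suffice (Theorems 5 and 8).

Thus the price of determinism is paid per entry. We do not claim that $5/4$ is the best constant. The $\sqrt k$ lower bound concerns pruning only, and the second-order term for the whole problem remains open.

## 2 Splitters and linear tests

We use the geometric language of [12]. Source $j$ is the point $p(j)=(\alpha_{1j},\dots,\alpha_{kj})$, with weight $\omega_j$. A *splitter* $G=(g_1,\dots,g_k)$ divides $\mathbb R^k$ into the regions

$$T(G;a)=\{x:\ x_b-x_a\ge g_b-g_a\text{ for all }b\}.$$

Say that $G$ *supports* a feasible $y$ if $y_{aj}>0$ implies $p(j)\in T(G;a)$. By duality, $y$ is optimal if and only if some $G$ supports it. Such a $G$ supports every optimal solution, and is called a *$\lambda$-splitter*.

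Fix $k$, $n$, the supplies and the demands. A *test* returns the sign ($-$, $0$ or $+$) of an affine function of the costs, with arbitrary real coefficients. A *deterministic algorithm* is a finite tree of tests. Each leaf names a solution that is optimal for all costs reaching it. A *Las Vegas algorithm* is a probability distribution on finitely many such trees, and its cost is the expected number of tests on the worst input.

In the lower bounds, inputs are polynomials in a large number $N$, so each sign is the sign of a leading coefficient. Only finitely many tests and inputs occur, and one sufficiently large real $N$ serves for all of them. This is a standard device for linear decision trees; see, for example, [6].

In the upper bounds, we perturb the costs symbolically, so that no test involving them returns zero. This needs no extra tests. The output is valid for the original input because optimality is a closed condition.

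We will use the following result for small subproblems.

**Proposition 1** ([9], Corollary 1.9). *For any $\mathcal H\subseteq\{-1,0,1\}^t$, the signs of all $\langle h,x\rangle$, $h\in\mathcal H$, can be found deterministically with $O(t\log t\log|\mathcal H|)$ linear tests on $x\in\mathbb R^t$.*

The signs of the alternating cost sums around the cycles of $K_{k,n}$ determine which solutions are optimal. There are $(kn)^{O(k)}$ cycles. Hence, for fixed $k$, any instance can be solved with $O(n\log^2n)$ tests.

Finally, we formulate the pruning step. A sample provides bounds $g_b-g_a\le d(a,b)$ on the unknown $\lambda$-splitter. After taking shortest paths, we may assume that $d(a,a)=0$ and that $d$ satisfies the triangle inequality. The cone

$$C_w=\{x:\ x_b-x_w\ge d(w,b)\text{ for all }b\}$$

lies in $T(G;w)$ for every $G$ satisfying the bounds. It plays the role of the region $T(G(w);w)$ in [12].

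**Definition.** In *safe location*, the input is such a matrix $d$ and a point $x\in\mathbb R^k$. The output is an index $w$ with $x\in C_w$, or "none". The answer "none" is allowed only if $x$ is interior to no $C_w$. Tests are affine in $(x,d)$. Those not involving $x$ are free, since all sources can share them.

## 3 Adversary method

This section proves the deterministic lower bound.

**Theorem 2.** *Let $k\ge2$, $m\ge1$ and $n=mk+1$. Let all supplies be $1$ and all demands be $n/k$. Every deterministic algorithm makes at least*
$$\frac54(k-1)(n-1)-\frac{k-1}2$$
*tests on some input.*

As in the adversary for selection [2], we count the tests needed for a certificate and add tests that cannot serve that purpose. Our adversary wastes a test by making two entries with positive coefficients very expensive. The answer then gives no useful lower bound on either entry alone. The difficulty is to do this $\Omega(kn)$ times while a feasible solution survives on the other entries.

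We regard entries as edges of $K_{k,n}$. A coefficient vector on the edges of a bipartite graph is *balanced* if it is nonzero and sums to zero at every vertex. Put $E=(k-1)(n-1)$. Our inputs have the form

$$\alpha_{ij}=N^{E+1+i}+N^{E+1+k+j}+z_{ij},\qquad\deg z_{ij}\le E+1.$$

The first two terms do not affect optimality. They fix the answer to every unbalanced test independently of $z$, and they cancel in every balanced test. So we need only answer balanced tests on $z$.

A *board* is a simple bipartite graph with a nonempty set $I$ of sinks and $m|I|+1$ sources. Write $\Gamma(J)$ for the set of neighbors of $J\subseteq I$. The board is *feasible* if

$$|\Gamma(J)|\ge m|J|+1\quad\text{for all nonempty }J\subseteq I.\tag{1}$$

A nonempty proper subset $J$ attaining equality is *tight*. To *divide* the board at a tight set $J$, we replace it by two boards:

- The first is induced on $J\cup\Gamma(J)$.
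- The second is obtained by deleting $J$ and merging $\Gamma(J)$ into one source. From each class of parallel edges we keep one and *discard* the others.

A division discards at most $m|J|\,|I\setminus J|$ entries.

The adversary starts with the board $K_{k,n}$, deletes edges, and divides boards. Let $H$ be the set of entries on the current boards.

**Lemma 3.** *(a) Dividing a feasible board gives two feasible boards. (b) If all current boards are feasible, then $H$ is feasible as a subgraph of $K_{k,n}$. (c) A balanced vector supported in $H$ restricts to a balanced vector on some current board.*

*Proof.* (a) The first board inherits (1). Let $J'\subseteq I\setminus J$ be nonempty. Applying (1) to $J\cup J'$ shows that $J'$ has at least $m|J'|$ neighbors outside $\Gamma(J)$. If it has a neighbor in $\Gamma(J)$, the merged source supplies one more. Otherwise its neighborhood is unchanged.

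For (b) and (c), we argue by induction over the divisions, considering only edges that are still in $H$. Consider a board divided at $J$.

(b) Suppose that both parts are feasible, and take $J_1\subseteq J$ and $J_2\subseteq I\setminus J$. If just one of these sets is nonempty, (1) is inherited from its part. Otherwise $J_2$ has at least $m|J_2|$ unmerged neighbors. These are distinct from the at least $m|J_1|+1$ neighbors of $J_1$.

(c) The sinks and unmerged sources of the second part have no edges in the first part. A balanced vector therefore sums to zero at these vertices within the second part, and hence also at the merged source. So either it is balanced on the second part, or it vanishes there and is balanced on the first. □

The adversary also keeps an ordered list of *dead* entries. To *kill* an entry is to append it to the list and delete it from its board, if it is on one.

**Procedure Answer** (for a balanced test)

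1. If the test involves a dead entry, return the sign of the coefficient of the earliest one.
2. Otherwise, if it involves a discarded entry, kill one such entry and return the sign of its coefficient.
3. Otherwise:
   - Choose a board on which the test is balanced, and two edges $e,e'$ at different sources of that board with positive coefficients.
   - Kill $e$. If the board still has no tight set, also kill $e'$, and call the test *double*.
   - Divide boards until none has a tight set, and return $+$.

The board in Step 3 exists by Lemma 3(c). To find the edges, start with any positive edge $e$. Its sink has a negative edge to another source, and that source has a positive edge $e'$.

Between tests, all boards are feasible and have no tight set. This holds initially. Deleting one edge from such a board preserves (1) for proper subsets. Step 3 also preserves (1) for $J=I$, because the sources of $e$ and $e'$ each retain a negative edge. Divisions preserve feasibility by Lemma 3(a).

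Suppose that the algorithm has reached a leaf. A nonempty set $J$ of sinks has demand $m|J|+|J|/k\le m|J|+1$. By Lemma 3(b) and Hall's condition, some feasible solution uses only entries of $H$. Choose one whose support $Y$ is a forest. The demand of each component must be an integer, and $\gcd(n,k)=1$, so $Y$ is a spanning tree. Exactly $E$ entries lie outside it.

Extend the dead list to an enumeration $e_1,\dots,e_E$ of these entries. Set $z=0$ on $Y$ and $z(e_t)=N^{E+2-t}$. The sign of each balanced test on the path is determined by its earliest dead entry, which we call its *leader*. Thus this input agrees with all the answers. Its unique optimal solution is the one on $Y$.

**Lemma 4.** *Every entry outside $Y$ leads a test that is not double.*

*Proof.* Suppose that $e$ does not, and change $z(e)$ to $-N$. Tests not led by $e$ keep their signs. If $e$ leads a double test, its partner $e'$ now determines that sign, which remains positive. The new input therefore reaches the same leaf.

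However, the solution on $Y$ is positive on every edge of $Y$. Pushing a small flow around the cycle of $Y+e$ now lowers its cost, so the output at that leaf is wrong. □

*Proof of Theorem 2.* Let $D$ be the number of double tests. By Lemma 4, there are at least $E+D$ tests, and all $E$ entries outside $Y$ were killed during the run.

Each pair of sinks is separated by at most one division. Hence Step 2 kills at most $m\binom k2=E/2$ entries. Every execution of Step 3 that is not double causes a division, and there are at most $k-1$ divisions. Thus
$$E\le E/2+(k-1)+2D,$$
which gives $D\ge E/4-(k-1)/2$. □

The same change of $z(e)$ shows that, on this input, every correct tree must make a test led by each entry outside $Y$. So Las Vegas algorithms also need at least $(k-1)(n-1)$ tests.

## 4 A lower bound for pruning

If the cone containing $x$ is known in advance, $k-1$ tests verify it. We show that finding the cone has a substantial extra cost.

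**Theorem 5.** *As $k\to\infty$, every Las Vegas algorithm for safe location makes $k+\Omega(\sqrt k)$ expected tests on some input.*

In our construction, the lower bound required of a coordinate depends on the unknown answer $w$. Testing against a high threshold may fail, which wastes the test. Testing against a low threshold may later prove insufficient. This resembles the trade-off in the apple tasting model of Helmbold, Littlestone and Long [8]. We also make random coordinates huge, to prevent one test from examining many coordinates at once.

Let $r=\lfloor\sqrt{k-1}\rfloor$, and arrange the indices $1,\dots,r^2$ in an $r\times r$ grid. For distinct grid indices, write $w\to b$ if $\mathrm{row}(w)\in\{\mathrm{row}(b),\mathrm{col}(b)\}$. For all $w\ne b$, put

$$d(w,b)=\begin{cases}N^k+N^b&\text{if }w\to b,\\N^k&\text{otherwise.}\end{cases}$$

These values lie in $[N^k,2N^k]$, so the triangle inequality holds.

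Choose $\theta\in(0,1)$ outside the countable field generated by the coefficients of the algorithm's tests. *Mask* each index $b<k$ independently with probability $1/2$. Define the point $x^0$ by $x^0_k=0$ and

$$x^0_b=\begin{cases}N^{k+b}&\text{if $b$ is masked,}\\\theta N^b&\text{otherwise.}\end{cases}$$

For a grid index $w$, obtain $x^w$ from $x^0$ by setting coordinate $w$ to $-N^k-1$ and adding $N^b$ to each coordinate $b$ with $w\to b$. Then

$$x^w_b-x^w_w-d(w,b)=x^0_b+1>0\qquad(b\ne w),\tag{2}$$

so $w$ is the only correct answer for $x^w$. It suffices to bound the average cost of each fixed tree on $x^w$, over the masks and a uniformly random grid index $w$.

We ignore tests involving none of $x_1,\dots,x_{k-1}$. The *degree* of $b<k$ is the degree of $x^0_b$. The *leader* of a test is its index $b<k$ of highest degree, where $w$ is excluded if the input is $x^w$. By the choice of $\theta$, the value of a test has a nonzero coefficient at the degree of its leader. Changes of lower degree therefore do not affect its sign.

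To *lower* $b$ is to subtract $x^0_b+2$ from $x^w_b$. Consider a test with a leader on the path of $x^w$. Call it *useful* if lowering its leader changes its sign. Call it *bad* if it is not useful, or if its leader has led an earlier test.

**Lemma 6.** *If the path of $x^w$ contains $B$ bad tests, it contains at least $k-2+B/2$ tests.*

*Proof.* Let $b\ne w,k$. By (2), lowering $b$ makes the answer $w$ wrong, so some test on the path changes sign. That test must be led by $b$. Hence, if $b$ leads $t_b$ tests, at most $t_b-1$ are not useful, and exactly $t_b-1$ repeat their leader. Summing gives $B\le2\sum_b(t_b-1)$. □

We find bad tests by running the tree on $x^0$. At each test, *inspect* its indices $b<k$ in decreasing order, up to and including the first masked one. The inspected masks determine the outcome, so all other masks remain independent and uniform. A test is *open* if it has no masked index. An open test is *negative* if its sign is opposite to that of its leader's coefficient.

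Put $\varepsilon=1/2400$. Stop after the first test at which at least $\varepsilon r^2$ distinct indices have been inspected or at least $\varepsilon r$ negative tests have occurred. Let $\Pi$ be the sequence of tests before that last one, or the whole run if no stop occurs.

A grid index $w$ is *covered* if it is inspected in $\Pi$, or if $w\to b$ for the leader $b$ of a negative test in $\Pi$. Each negative test covers at most two rows in the latter way. So at most $3\varepsilon r^2$ indices are covered.

**Lemma 7.** *If $w$ is uncovered, the tests of $\Pi$ have the same leaders and outcomes on $x^w$ as on $x^0$.*

*Proof.* A masked leader has been inspected, so it differs from $w$ and still determines the sign. An open test does not involve $w$. Raising its other coordinates causes only changes of lower degree than the leader's. Its leader is raised only if the test is not negative, and then the change has the same sign as the original value. □

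Two uncovered indices require different answers, so the stop does occur.

*Proof of Theorem 5.* A negative test of $\Pi$ is bad for every uncovered $w$, since lowering its leader moves its value away from zero. If, with probability at least $1/2$, there are at least $\varepsilon r$ negative tests by the stop, the expected number of bad tests is $\Omega(r)$, and Lemma 6 finishes the proof.

Otherwise, the expected number of indices inspected by the stop is at least $\varepsilon r^2/2$. Call a test *fresh* if it inspects a new index. Whether a test is fresh is determined by the preceding history. A fresh test inspects at most two new indices in conditional expectation. Hence the expected number of fresh tests up to the stop is at least $\varepsilon r^2/4$.

With conditional probability at least $1/8$, a fresh test has one of the following properties:

1. Its leader has led an earlier test.
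2. Its two highest masked indices have coefficients of the same sign.
3. It is open.

To see this, consider the uninspected indices of the test that lie above all its indices already known to be masked. If there are at most two, they are all unmasked with probability at least $1/4$. This gives property 1 or 3, because an index becomes known to be masked only by leading a test. If there are at least three, two of the highest three have coefficients of the same sign. With probability $1/8$, exactly these two of the three are masked, which gives property 2.

Thus $\Pi$ contains, in expectation, at least $\varepsilon r^2/32-1$ tests with one of these properties.

A test with property 1 is bad for every uncovered $w$. A test with property 2 is bad for every uncovered $w$ except possibly its second masked index, since that index preserves the sign when the leader is lowered.

The remaining tests are open and have distinct leaders. Call a row number *spent* if more than half of that row is covered. At most $6\varepsilon r$ numbers are spent. So at most $36\varepsilon^2r^2+2r$ of these leaders lie outside the grid or have both $\mathrm{row}(b)$ and $\mathrm{col}(b)$ spent.

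For any other such leader $b$, at least $r/2$ uncovered indices $w$ satisfy $w\to b$. In particular, the test is not negative. For these $w$, lowering $b$ leaves its coordinate at $N^b-2$, whose leading coefficient still exceeds that of $x^0_b=\theta N^b$. As in Lemma 7, the sign is unchanged, so the test is bad.

We have $36\varepsilon^2<\varepsilon/64$. In expectation, therefore, at least $\varepsilon r^2/64-2r-1$ tests are each bad for at least $r/2$ of the $r^2$ choices of $w$. The expected number of bad tests is again $\Omega(r)$, and Lemma 6 applies. □

## 5 Randomized algorithms for the $c$-grain case

We first show that the exponent $1/2$ in Theorem 5 is exact. We then apply the resulting procedure to the transportation problem.

**Theorem 8.** *Safe location has a Las Vegas algorithm making $k+k^{1/2+o(1)}$ expected tests on every input.*

We perturb $x$ so that no test involving it returns zero. An answer for the perturbed point is valid for the original one.

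The algorithm examines a few coordinates in detail, using the next lemma. Its proof follows the sample-and-infer scheme of [9], with a spanning forest to handle arbitrary constant terms.

**Lemma 9.** *Consider $t$ forms $x_a-x_b-\delta$ in $s$ variables, where $a\ne b$ and tests on the numbers $\delta$ are free. All their signs can be found with $O(s\log^2(st))$ expected tests.*

*Proof.* Regard a form $h$ as an edge $ab$ of weight $|h|$. Suppose that $t'$ forms are undecided. If $t'\le4s$, test them all. Otherwise, sample each with probability $4s/t'$, find the sampled signs, and sort the sample by weight. Let $f_1\le f_2\le\cdots$ be the weights in its minimum spanning forest.

We use the sampling lemma of Karger, Klein and Tarjan [10]. For sampling probability $p$, it bounds by $s/p$ the expected number of edges that join different trees of this forest or are lighter than the heaviest edge on their forest path. Here $s/p=t'/4$. We now determine the signs of all other edges.

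An edge with a forest path can be written as $h=\kappa_h+\sum\pm f_i$, where the sum is over the path and $\kappa_h$ does not involve $x$. Perform two kinds of binary search:

- Approximate each $f_i/f_{i+1}$ by a number in $[0,1]$, within $1/(4s^2)$. Multiplying these estimates gives every $f_i/f_j$ with $i\le j$ within $1/(4s)$.
- Locate each $f_j$ among the numbers $4|\kappa_h|/\nu$, for all $h$ and $\nu=1,\dots,4s$. Sorting these numbers is free.

Let $f_j$ be the largest weight on the path of $h$. If $|\kappa_h|\ge sf_j$, then $h$ has the sign of $\kappa_h$. Otherwise we know $\kappa_h/f_j$ within $1/4$, and hence $h/f_j$ with error less than $1/2$. This determines the sign whenever $|h|\ge f_j$.

Each round costs $O(s\log(st))$ expected tests, and the expected number of rounds is $O(1+\log t)$. □

For a nonempty set $S$ of indices, define

$$L_S(w,b)=\min_{a\in S}\{x_a-d(w,a)\}+d(w,b).$$

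We need two properties of this quantity. The first follows from the triangle inequality, and the second from the definition:

$$x\in C_v\ \Longrightarrow\ x_v\le L_S(w,v)\text{ for all }w,\tag{3}$$

$$x_a-x_w\ge d(w,a)\text{ for all }a\in S\ \Longrightarrow\ L_S(w,b)\ge x_w+d(w,b).\tag{4}$$

We will test each $x_b$ once against a threshold. For every $w$, the threshold should be at least a value $L_S(w,b)$ for almost all $b$. It should also be low enough that few tests fail.

With logarithms to base two, put
$$\eta=k^{-1/2},\qquad\ell=\lceil\sqrt{\log k}\,\rceil,\qquad R=k^{1/\ell},\qquad q=\lceil10\sqrt k\ln k\rceil.$$

Given nonempty sets $S_1,\dots,S_\ell$, start with $W_1=\{1,\dots,k\}$ and define the following for each *level* $i=1,\dots,\ell$:

- $\tau_i(b)$ is the $\lceil\eta|W_i|\rceil$-th largest of the values $L_{S_i}(w,b)$, $w\in W_i$. It is $-\infty$ if $W_i$ is empty.
- $W_{i+1}$ consists of those $w\in W_i$ for which $L_{S_i}(w,b)>\tau_i(b)$ holds for more than $R\sqrt k$ indices $b\in\{1,\dots,k\}$.

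If $W_i$ is nonempty, fewer than $\eta|W_i|$ values exceed $\tau_i(b)$ for each $b$, and so $|W_{i+1}|<|W_i|/R$. Therefore $W_{\ell+1}$ is empty.

For each $w$, take the last level $i$ with $w\in W_i$, and call $b$ *exceptional for $w$* if $L_{S_i}(w,b)>\tau_i(b)$. Each $w$ has at most $R\sqrt k$ exceptional indices.

**Procedure Locate**

1. Set $\Phi=S_1=\dots=S_\ell=\{1\}$ and $U=\{2,\dots,k\}$.
2. While $U$ is nonempty, perform a *stage*:
   - (a) Use Lemma 9 to order all numbers $x_a-d(w,a)+d(w,b)$ with $a\in\Phi$. This determines the thresholds and exceptional indices.
   - (b) Remove indices $b$ from $U$ in a fresh random order, testing $x_b>\max_i\tau_i(b)$. If the test fails, add $b$ to $\Phi$ and charge it to one level attaining the maximum.
   - (c) End the stage when $U$ is empty or some level $i$ has received $q$ charges in this stage. In the latter case, add all failures of this stage to $S_i$.
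3. Reduce a copy of $\Phi$ to a single index $w$. To compare $a$ and $b$, test $x_b-x_a>d(a,b)$. Eliminate $b$ if this holds, and $a$ otherwise.
4. Check $x_b-x_w\ge d(w,b)$ for all $b\in\Phi$ and all $b$ that were exceptional for $w$ in some stage. Return $w$ if all checks succeed, and "none" otherwise.

To prove correctness, suppose that $x\in C_v$. Then $v\in\Phi$ by (3). Since $d(a,b)+d(b,a)\ge0$, Step 3 never eliminates $v$, and the output is $v$.

Conversely, suppose that the output is $w$. An index $b$ not checked in Step 4 passed its test in a stage where it was not exceptional. Hence $x_b>L_S(w,b)$ for some $S\subseteq\Phi$. By (4), $x_b-x_w>d(w,b)$. Thus $x\in C_w$.

**Lemma 10.** *Let $K=\lceil(\log k+2)^\ell\rceil$. With probability at least $1-K\ell k^{-4}$, there are at most $K$ stages.*

*Proof.* At the start of a stage, let $F_i=\{b\in U:x_b<\tau_i(b)\}$. For each $w$, consider the $\lceil\eta|F_i|/2\rceil$ members of $F_i$ with smallest $x_b-d(w,b)$. Call the stage *good* if, for every $w$ and every $i$ with $|F_i|\ge q$, one of these members is among the first $q$ members of $F_i$ in the random order. Given the history, a stage fails to be good with probability at most $\ell ke^{-\eta q/2}\le\ell k^{-4}$.

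Suppose that a good stage ends by enlarging $S_i$. The first $q$ members of $F_i$ have then been tested, have failed, and have joined $S_i$. So, for each $w$, fewer than $\eta|F_i|/2$ members of the old $F_i$ satisfy $x_b<L_{S_i}(w,b)$ for the new $S_i$.

The set $W_i$ is unchanged, and $\tau_i$ cannot increase. The new $F_i$ is therefore contained in the old one. Each of its members satisfies $x_b<L_{S_i}(w,b)$ for at least $\eta|W_i|$ indices $w\in W_i$. Counting the pairs $(w,b)$ shows that $|F_i|$ has fallen by at least half.

The thresholds of earlier levels are unchanged, so $F_1,\dots,F_{i-1}$ can only shrink. Hence the vector of binary lengths of $|F_1|,\dots,|F_\ell|$, with zero having length zero, decreases lexicographically. It has at most $K$ possible values. Thus there is no further stage if the first $K$ are good. □

*Proof of Theorem 8.* Step 2(b) makes $k-1$ tests in total. If there are at most $K$ stages, then $|\Phi|\le1+K\ell q$. Step 2(a) concerns at most $k^6$ forms and costs $O(|\Phi|\log^2k)$ expected tests per stage. Steps 3 and 4 cost at most $2|\Phi|+KR\sqrt k$. Since $K$, $\ell$ and $R$ are $k^{o(1)}$, the total is $k+k^{1/2+o(1)}$.

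In every case there are at most $k$ stages, with total expected cost $O(k^2\log^2k)$. The failure event of Lemma 10 therefore contributes $o(1)$. □

We now insert Locate into the sample-and-prune method of [12].

**Theorem 11.** *Let $Q(k)=k+k^{1/2+o(1)}$ be the bound of Theorem 8. For fixed $k$ and $c$, every $c$-grain transportation problem can be solved by a Las Vegas algorithm with $Q(k)n+o(n)$ expected tests as $n\to\infty$.*

*Proof.* Constants in this proof may depend on $k$ and $c$. After perturbation, at most $k-1$ points lie on the region boundaries of any splitter, since $k$ such points would give a cycle with alternating cost zero. Let $\gamma_a(G)$ be the weight in the interior of $T(G;a)$, and fix a $\lambda$-splitter $G^*$.

*Sampling.* Draw $\sigma=\lceil n^{1/(3k)}\rceil$ points uniformly with replacement. Let $\hat\gamma_a(G)$ be $n/\sigma$ times their weight in the interior of $T(G;a)$. Put $\Delta=n\sigma^{-1/3}$.

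Splitters induce at most $(2n+1)^{k^2}$ patterns on the input points. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$,

$$|\hat\gamma_a(G)-\gamma_a(G)|\le\Delta\quad\text{for all }G,a.\tag{5}$$

Define
$$P=\{G:\ |\hat\gamma_a(G)-\lambda_a|\le2\Delta\text{ for all }a\},\qquad u(a,b)=\sup_{G\in P}(g_b-g_a).$$
Under (5), we have $G^*\in P$ for large $n$.

Call $a$ *large* if $\lambda_a>2\Delta$. For such $a$, every $G\in P$ has a sample point in $T(G;a)$, so $u(a,b)$ is finite. Set
$$d(a,b)=\max_{w\text{ large}}\{u(w,b)-u(w,a)\}.$$
This matrix is finite and satisfies the triangle inequality. Since $u$ also satisfies it, $d(a,b)=u(a,b)$ for large $a$.

The set $P$ is a union of cells, each defined by constraints comparing differences $g_b-g_a$ with sample differences. Feasibility of a cell is decided by cycle lengths, and suprema over it are shortest path lengths. Testing all signed sums of at most $2k$ sample differences therefore expresses the finite $u(a,b)$ as linear forms in the sample. This takes $O(\sigma^{2k})=o(n)$ tests. Computing $d$ and making all possible free tests of Locate takes $O(1)$ more.

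*Pruning and checking.* Run Locate on every unsampled point. If it returns a large sink, assign the point there. Solve the remaining problem, with the reduced demands, by Proposition 1.

Then check whether some splitter supports this residual solution and satisfies $g_b-g_a\le d(a,b)$ for all large $a$. This is a system of difference constraints in $k$ variables, and it takes $O(n'+1)$ tests if $n'$ points remain. Such a splitter supports the combined solution, which is then optimal.

If $P$ is empty, a reduced demand is negative, or the check fails, solve the whole problem by Proposition 1. Under (5), none of this happens. Indeed, each point assigned to $a$ is interior to $T(G^*;a)$, so $G^*$ is also an optimal splitter for the residual problem and passes the check.

*Size of the residual problem.* Assume (5), take $G\in P$, and order the sinks by $g_a-g_a^*$. When the splitter changes from $G^*$ to $G$, a point on neither boundary can move only upward in this order. Each $\gamma_a$ changes by at most $6\Delta$. Hence weight $O(\Delta)$ crosses each of the $k-1$ cuts of the order. All weights are at least one, so $O(\Delta)$ points change region.

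Suppose that $a$ is large and that $x$ is interior to $T(G^*;a)$ but outside $C_a$. Then $x_b-x_a<u(a,b)$ for some $b$. So $x$ leaves region $a$ for any $G\in P$ with $g_b-g_a$ close enough to $u(a,b)$. One such $G$ for each pair $(a,b)$ serves for all input points, so there are $O(\Delta)$ such points. The sinks that are not large hold another $O(\Delta)$ points.

Thus $n'=O(\Delta+\sigma)=n^{1-\Omega(1)}$, and the residual problem costs $o(n)$ tests. Failure of (5) contributes $o(1)$ to the expected cost of the calls to Proposition 1. The calls to Locate cost at most $Q(k)n$ in expectation. □

Combining Theorems 2 and 11 with the remark at the end of Section 3 gives the separation.

**Corollary 12.** *For every $\delta>0$, every sufficiently large $k$, and all sufficiently large $n\equiv1\pmod k$, consider the problem with unit supplies and equal demands. Its Las Vegas complexity lies between $(1-\delta)kn$ and $(1+\delta)kn$ tests. Its deterministic complexity is at least $(5/4-\delta)kn$ tests.*

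## References

[1] Bent, S. W., and John, J. W., Finding the Median Requires $2n$ Comparisons, *Proc. 17th ACM STOC*, pp. 213–216 (1985).

[2] Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E., Time Bounds for Selection, *J. Comput. Syst. Sci. 7*, pp. 448–461 (1973).

[3] Brenner, U., A Faster Polynomial Algorithm for the Unbalanced Hitchcock Transportation Problem, *Oper. Res. Lett. 36*, pp. 408–413 (2008).

[4] Cunto, W., and Munro, J. I., Average Case Selection, *J. ACM 36*, pp. 270–279 (1989).

[5] Dor, D., and Zwick, U., Median Selection Requires $(2+\epsilon)n$ Comparisons, *SIAM J. Discrete Math. 14*, pp. 312–325 (2001).

[6] Erickson, J., Lower Bounds for Linear Satisfiability Problems, *Chicago J. Theoret. Comput. Sci.*, Article 8 (1999).

[7] Floyd, R. W., and Rivest, R. L., Expected Time Bounds for Selection, *Comm. ACM 18*, pp. 165–172 (1975).

[8] Helmbold, D. P., Littlestone, N., and Long, P. M., Apple Tasting, *Inform. and Comput. 161*, pp. 85–139 (2000).

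[9] Kane, D. M., Lovett, S., and Moran, S., Near-optimal Linear Decision Trees for $k$-SUM and Related Problems, *J. ACM 66* (2019). Numbering follows arXiv:1705.01720.

[10] Karger, D. R., Klein, P. N., and Tarjan, R. E., A Randomized Linear-Time Algorithm to Find Minimum Spanning Trees, *J. ACM 42*, pp. 321–328 (1995).

[11] Kiwiel, K. C., Randomized Selection Revisited, arXiv:cs/0204033 (2002).

[12] Tokuyama, T., and Nakano, J., Efficient Algorithms for the Hitchcock Transportation Problem, *IPSJ SIG Notes, Algorithms* 23-5 (1991).

[13] Tokuyama, T., and Nakano, J., Efficient Algorithms for the Hitchcock Transportation Problem, *Proc. 3rd ACM-SIAM SODA* (1992), and *SIAM J. Comput. 24*, pp. 563–578 (1995).
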